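# Community Recovery in Sparse Graphs with an Adversarial Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semirandom block model of Charikar, Steinhardt and Valiant, $\alpha n$ honest vertices link to one another with probability $a/n$ and to all other vertices with probability $b/n$. An adversary sees these links and then chooses the remaining ones. The task is to find a short list of sets, one of which approximates the honest community. Exhaustive search succeeds when $(a-b)^2/a\gtrsim\alpha^{-2}\log(2/\alpha)$, whereas known efficient algorithms need a signal of order $\alpha^{-3}$. We show that the cubic dependence is not inherent. On graphs of constant expected degree, a signal of order $\alpha^{-5/2}$ suffices for a deterministic polynomial-time algorithm with a list of size $4/\alpha$. The algorithm rests on a semidefinite relaxation that constrains the common neighbors of honest vertices, and on a variance bound that uses the nonnegativity of these counts. We also prove that $5/2$ is the exact exponent for the spectral conditions the algorithm uses.

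## 1 Introduction

Accounts in an online network are cheap to create, so fake users can far outnumber real ones. They can also observe the real users and imitate them. A learner cannot then expect to single out the real community from the graph alone, since the adversary may build several copies of it. It can still hope to produce a few candidates, and to choose among them after verifying a few users by hand.

Charikar, Steinhardt and Valiant (2017) formalized this task as a block model in which only an $\alpha$ fraction of the vertices behave randomly. Their polynomial-time algorithm succeeds when
$$\frac{(a-b)^2}{a}\gg\frac{\log(2/\alpha)}{\alpha^3}.$$
Steinhardt, Charikar and Valiant (2018) then showed that $\alpha^{-2}\log(2/\alpha)$ suffices in exponential time. Up to the logarithm, this is the Kesten–Stigum threshold of the model without an adversary. Their work left open whether an efficient algorithm can beat the exponent $3$. To our knowledge, none has done so, even for constant $a$, $b$ and $\alpha$.

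**Our result.** We answer this question for sparse graphs, with an algorithm whose exponent is $5/2$. The earlier algorithm uses a bound on the empirical covariance of the honest rows of the adjacency matrix. We use their pairwise inner products, which are much better concentrated, and we show how to exploit them without knowing which rows are honest.

**Problem formulation.** We work with directed graphs and allow loops. Undirected graphs reduce to this case (Remark 12).

**Definition 1 (Semirandom block model).** Let $S\subseteq[n]$ be an unknown set of $k=\alpha n$ *honest* vertices, let $a\ne b$ be nonnegative, and put $d=\max\{a,b\}$. A matrix $A\in\{0,1\}^{n\times n}$ is generated in two steps.

1. The entries $A_{ij}$ with $i\in S$ are independent. Each equals $1$ with probability $a/n$ if $j\in S$, and $b/n$ otherwise.
2. An unbounded adversary, who knows $S$ and these entries, fills in all other rows.

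The algorithm receives $A,\alpha,a,b$. Our main result is the following.

**Theorem 2 (List recovery).** *Let $d\le\sqrt n$. There is a deterministic algorithm that runs in time $2^{\mathrm{poly}(d)}\mathrm{poly}(n)$ and returns at most $4/\alpha$ sets. With probability $1-O(e^{-\Omega(\alpha n)})$ over the honest rows, for every choice of the other rows, some returned set $T$ satisfies*
$$\frac{|T\triangle S|}{|S|}=O\!\left(\frac{d}{(a-b)^2\,\alpha^{5/2}}\right).$$
*All hidden constants are universal. Given also $O(\log\frac{2}{\alpha\delta})$ uniformly random honest vertices, the algorithm selects one such set, with additional failure probability $\delta$.*

For example, when $a=2b$, an expected degree of $O(\alpha^{-5/2})$ is enough to recover 99% of the community. The case $a=0$ covers a planted independent set. A list of size $\Omega(1/\alpha)$ is unavoidable, because the adversary can complete the graph to a block model with $1/\alpha$ symmetric communities.

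The result has two limits. First, the running time is polynomial only for $d\le(\log n)^c$, for a small constant $c>0$, whereas the algorithm with exponent $3$ is polynomial at every density. Second, we do not reach the exponent $2$, and we do not know whether it can be reached in polynomial time. Theorem 8 shows that going below $5/2$ requires properties of the honest rows beyond those we use to build the list.

**Auxiliary result: flat sets.** The core of the algorithm is a worst-case statement about bounded-degree graphs. Let $\deg(i)$ be the sum of row $i$ of $A$, and let
$$K=AA^\top-\mathrm{Diag}(\deg).$$
Thus $K$ has zero diagonal, and $K_{ij}$ counts the common out-neighbors of distinct vertices $i,j$. Write $J$ for the all-ones matrix.

**Definition 3 (Flat set).** A set $R\subseteq[n]$ is *$(\kappa,D)$-flat* if
$$\sum_{i\in R}\deg(i)\le\kappa n\qquad\text{and}\qquad K_{R,R}\preceq\kappa I+\frac DnJ .$$

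A graph can have exponentially many flat sets. We show that their vectors of in-degrees, $A^\top\mathbf 1_R$, fall into a bounded number of clusters, and that these clusters can be found.

**Theorem 4 (Covering the flat sets).** *Let $1\le\kappa\le D$ be integers, and let $A\in\{0,1\}^{n\times n}$ have all row and column sums at most $D$. In time $2^{\mathrm{poly}(D)}\mathrm{poly}(n)$ one can compute a list of $2^{\mathrm{poly}(D)}$ vectors such that, for every $(\kappa,D)$-flat set $R$, some listed vector $m$ satisfies*
$$\|A^\top(\mathbf 1_R-m)\|^2\le6\kappa n .$$

The error does not depend on $D$, and no spectral assumption is made on the graph outside $R$.

## 2 Related work

**Learning with an adversarial majority.** Steinhardt, Valiant and Charikar (2016) obtained a cubic dependence on $1/\alpha$ in a related crowdsourcing model and asked whether it can be improved. Charikar et al. (2017) treat Definition 1 by list-decodable mean estimation. When the honest points have covariance at most $\sigma^2I$, the optimal squared error for that problem is $\Theta(\sigma^2/\alpha)$ (Diakonikolas, Kane and Stewart, 2018; Cherapanamjeri, Mohanty and Yau, 2020). Higher moments give better rates (Diakonikolas et al., 2018; Kothari, Steinhardt and Steurer, 2018), but those algorithms need more honest samples than dimensions. Here there are only $\alpha n$ honest samples in dimension $n$.

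**Semirandom planted cliques.** In the model of Feige and Kilian (2001), the exponent $3$ corresponds to cliques of size about $n^{2/3}$ (Charikar et al., 2017; McKenzie, Mehta and Trevisan, 2020). Buhai, Kothari and Steurer (2023) and Błasiok et al. (2024) approach size $\sqrt n$ at edge density $1/2$. Their arguments use the concentration of products of several adjacency vectors. At constant degree, almost all such products vanish. The Feige–Kilian model also permits monotone changes to the honest edges, which Definition 1 does not.

**Robust block models.** When a small fraction of the edges or vertices is corrupted, efficient algorithms reach the Kesten–Stigum threshold and attain optimal or nearly optimal accuracy (Ding et al., 2021; Liu and Moitra, 2022; Hopkins et al., 2026). These results need most of the graph to be genuine.

**Tools.** Several of our ingredients are established ideas.

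- Gram matrices of samples are used in robust mean testing (Canonne et al., 2023) and in certificates for sparse singular values (Diakonikolas et al., 2025).
- Reducing the global correlation of a relaxation is due to Barak, Raghavendra and Steurer (2011) and Guruswami and Sinop (2011). We do it by an energy increment, in the style of Frieze and Kannan (1999).
- Minimum-norm relaxations appear in list decoding in Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020).
- Our treatment of sparse random matrices follows Guédon and Vershynin (2016) and Le, Levina and Vershynin (2017).
- To shorten the list, we combine the pigeonhole argument of Steinhardt et al. (2018) with a tournament (see Devroye and Lugosi, 2001).

The main new step is the variance bound of Lemma 7.

**Organization.** Section 3 explains the ideas. Appendix A proves Theorem 2, Appendix B proves Theorem 4, and Appendix C proves Theorem 8. Appendix D states the standard facts we cite.

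**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a matrix $M$, row $i$ is $M_i$, the submatrix with rows in $R$ is $M_R$, and the principal submatrix on $R$ is $M_{R,R}$.

## 3 Techniques

This section is an overview. Full proofs of its formal statements are in the appendices.

### 3.1 A mean estimation problem

All honest rows have the same mean $\mu=(b\mathbf 1+(a-b)\mathbf 1_S)/n$, which we call the *block profile* of $S$. To find $S$, it suffices to estimate $\mu$ with squared error much smaller than $\alpha(a-b)^2/n$.

Each coordinate has variance at most $d/n$. With only $\alpha n$ samples, however, the empirical covariance has norm of order $d/(\alpha n)$. List decoding loses another factor $1/\alpha$, for a squared error of $\alpha^{-2}d/n$. This gives the exponent $3$.

The covariance is large only because each row has a large inner product with itself. The eigenvalues of the centered Gram matrix are about $(\sqrt d\pm\sqrt{\alpha d})^2=d\pm O(\sqrt\alpha\,d)$. Removing the diagonal leaves a matrix of norm $O(\sqrt\alpha\,d)$.

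The next definition records this. Let $C_0$ be the universal constant fixed in Lemma 14, and let $d_0$ be a sufficiently large constant. We assume
$$\max\{d_0,\alpha^{-3/2}\}\le d\le\sqrt n,\qquad\text{and put}\qquad \kappa=\lceil C_0\sqrt\alpha\,d\rceil,\quad D=\lceil d^3\rceil.\tag{1}$$

**Definition 5 (Regular profile).** A vector $\mu\in[0,d/n]^n$ is a *regular profile* of $A$ if there is a *witness* $R\subseteq[n]$, with $0.6k\le|R|\le k$, such that:

- **(R1)** $A_R$ has row sums at most $3d$ and column sums at most $3\alpha d$;
- **(R2)** $\|A_R-\mathbf 1\mu^\top\|^2\le C_0d$;
- **(R3)** $K_{R,R}\preceq\kappa I+(D/n)J$.

The honest mean is regular with high probability (Lemma 10). After a cleanup of high degrees, Theorem 4 gives the following.

**Theorem 6 (Covering the regular profiles).** *Assume (1). For every $A\in\{0,1\}^{n\times n}$, one can compute in time $2^{\mathrm{poly}(d)}\mathrm{poly}(n)$ a list of $2^{\mathrm{poly}(d)}$ vectors such that every regular profile $\mu$ has a listed vector $\nu$ with*
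$$\|\nu-\mu\|^2\le200\,C_0\,\alpha^{-3/2}\,d/n .$$

### 3.2 Bounding the variance of a relaxation

Let $\mathcal P$ be the convex set of symmetric matrices $X$ that satisfy the following, where $m=\mathrm{diag}(X)$:

- **(P1)** $X\succeq mm^\top$, and $0\le X_{ij}\le m_i$ for all $i\neq j$;
- **(P2)** $\sum_i\deg(i)\,m_i\le\kappa n$;
- **(P3)** $X\circ K\preceq\kappa\,\mathrm{Diag}(m)+(D/n)X$.

If $x$ is the indicator of a flat set, then $xx^\top\in\mathcal P$. We view a general $X\in\mathcal P$ as the second moment matrix of a random flat set, with covariance $\Gamma(X)=X-mm^\top$. Then $\langle\Gamma(X),AA^\top\rangle$ plays the role of the variance of $A^\top x$.

**Lemma 7 (Variance bound).** *Under the assumptions of Theorem 4, every $X\in\mathcal P$ satisfies*
$$\langle\Gamma(X),AA^\top\rangle\le3\kappa n+4D^5\|\Gamma(X)\|_F .$$

The difficulty is that (P3) controls $X\circ K$, while the variance involves $K$ itself, which the adversary largely chooses. We test (P3) against the positive semidefinite matrix $Z_{ij}=\Gamma_{ij}/(m_im_j)$, and observe that
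$$X_{ij}Z_{ij}=\Gamma_{ij}+\frac{\Gamma_{ij}^2}{m_im_j}\ \ge\ \Gamma_{ij}.$$
The entries of $K$ are nonnegative, so $\langle\Gamma,K\rangle\le\langle Z,X\circ K\rangle$. This is why we do not center $K$. The price is the term $(D/n)X$ in (P3), which is harmless when $D$ is bounded and $\|\Gamma\|_F/n$ is small.

### 3.3 Finding all clusters via recursion

We take a point $X$ of minimum norm in $\mathcal P$. If $\|\Gamma(X)\|_F$ is large, a top eigenvector of $\Gamma(X)$ gives three halfspaces that cover all flat sets and stay away from $X$. If it is small, we output $m$ and add the constraint that $A^\top x$ be far from $A^\top m$. By Lemma 7, this constraint also excludes a neighborhood of $X$. In both cases the minimum squared norm grows by $1/\mathrm{poly}(D)$, so the recursion has depth $\mathrm{poly}(D)$.

The resulting exponent is the best possible for regular profiles.

**Theorem 8 (Tightness for regular profiles).** *Let $1/\alpha$ be a sufficiently large integer. There are $a>b$ with $(a-b)^2/a\ge\frac12\alpha^{-5/2}$ and the following property. For every $L$, there are $n$, a matrix $A\in\{0,1\}^{n\times n}$, and $L$ sets of size $\alpha n$ with pairwise intersections of size $\alpha^2n$, whose block profiles are all regular for $d=a$.*

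At this signal strength, no list of length bounded independently of $n$ approximates every community with a regular profile. This is a statement about Definition 5. It is not a hardness result for Definition 1.

## References

- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
- J. Błasiok, R.-D. Buhai, P. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. FOCS, 2024.
- R.-D. Buhai, P. Kothari, D. Steurer. Algorithms approaching the threshold for semi-random planted clique. STOC, 2023.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS, 2023.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
- Y. Cherapanamjeri, S. Mohanty, M. Yau. List decodable mean estimation in nearly linear time. FOCS, 2020.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
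- I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. STOC, 2025.
- I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.
- J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. FOCS, 2021.
- U. Feige, J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 2001.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
- V. Guruswami, A. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. FOCS, 2011.
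- S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
- S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS, 2019.
- P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
- C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Struct. Algorithms*, 2017.
- A. Liu, A. Moitra. Minimax rates for robust community detection. FOCS, 2022.
- T. McKenzie, H. Mehta, L. Trevisan. A new algorithm for the robust semi-random independent set problem. SODA, 2020.
- P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA, 2020.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- J. Steinhardt, G. Valiant, M. Charikar. Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction. NeurIPS, 2016.
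- J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. SODA, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Algorithm for list recovery

Theorem 2 comes from a result on sparse product distributions with an arbitrary mean.

**Theorem 9 (List-decodable mean estimation).** *Let $d\le\sqrt n$ and $\mu\in[0,d/n]^n$. Suppose that the rows of $A$ in a set $S$ of size $k=\alpha n$ have independent entries $A_{ij}\sim\mathrm{Bernoulli}(\mu_j)$, and that an adversary then chooses the other rows. In time $2^{\mathrm{poly}(d)}\mathrm{poly}(n)$ one can compute $2^{\mathrm{poly}(d)}$ vectors such that, with probability $1-O(e^{-\Omega(k)})$, one of them satisfies $\|\nu-\mu\|^2=O(\alpha^{-3/2}d/n)$.*

If $d<\max\{d_0,\alpha^{-3/2}\}$, the vector $\nu=0$ works, since $\|\mu\|^2\le d^2/n$. Otherwise (1) holds, and Theorem 9 follows from Theorem 6 and the next lemma.

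**Lemma 10.** *Assume (1). In the setting of Theorem 9, with probability $1-O(e^{-\Omega(k)})$ over the honest rows, $\mu$ is a regular profile of $A$ with a witness $R\subseteq S$.*

### A.1 Proof of Theorem 2

Put
$$\varepsilon=\frac{d}{(a-b)^2\alpha^{5/2}},\qquad\rho=800\,C_0\,\varepsilon k,\qquad B=\frac{nA-bJ}{a-b}.$$
We may assume that $\varepsilon$ is below a small universal constant, since otherwise any $k$-set satisfies the theorem. In particular, we assume $\varepsilon\le10^{-6}$ and $\rho\le k/200$. Condition (1) holds because $d\ge(a-b)^2/d=\alpha^{-5/2}/\varepsilon$.

Each honest row of $B$ has mean $\mathbf 1_S$. Say that a vertex $i$ *supports* a $k$-set $T$ if $\langle B_i,\mathbf 1_T\rangle\ge0.98k$.

**Lemma 11.** *With probability at least $1-2e^{-k}$, every $k$-set $T$ with at least $\alpha k/16$ honest supporters satisfies $|T\cap S|\ge0.95k$.*

*Proof.* Fix a $k$-set $T$ with $|T\cap S|<0.95k$, and a set $U\subseteq S$ of size $u=\lceil\alpha k/16\rceil$. If all of $U$ supports $T$, then
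$$\Big|\sum_{i\in U,\,j\in T}(A_{ij}-\mu_j)\Big|\ge s:=0.03\,u\alpha|a-b|.$$
The sum has variance at most $v=u\alpha d$, and $s\le v$. By Fact 16(a), the event has probability at most
$$2e^{-s^2/(3v)}\le2\exp\!\big(-10^{-5}k/(\varepsilon\sqrt\alpha)\big)\le2e^{-10k/\sqrt\alpha}.$$
There are at most $(2e/\alpha)^k\le e^{3k/\sqrt\alpha}$ pairs $(T,U)$, so a union bound finishes the proof. ∎

Assume that the events of Lemmas 10 and 11 hold. Both depend only on the honest rows. Let $R\subseteq S$ be the witness. By (R2), $\|B_R-\mathbf 1\mathbf 1_S^\top\|^2\le C_0dn^2/(a-b)^2\le C_0\varepsilon k^2$. Hence, for every vector $g$ and every $s>0$,
$$\#\{i\in R:|\langle B_i-\mathbf 1_S,g\rangle|\ge s\}\le C_0\varepsilon k^2\|g\|^2/s^2.\tag{2}$$

**Step 1: rounding.** For each $\nu$ listed by Theorem 6, put $\theta=(n\nu-b\mathbf 1)/(a-b)$. The $k$ largest coordinates of $\theta$ form a *candidate*. Some $\nu$ gives $\|\theta-\mathbf 1_S\|^2\le200C_0\varepsilon k$. The indicator of its candidate $T^*$ is at least as close to $\theta$ as $\mathbf 1_S$ is. The triangle inequality therefore gives $|T^*\triangle S|\le\rho$.

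**Step 2: a tournament.** Say that $i$ *prefers* $T'$ to $T$ if $\langle B_i,\mathbf 1_{T'}-\mathbf 1_T\rangle>0$. Discard a candidate $T$ if, for some candidate $T'$ of Step 1 with $|T\triangle T'|\ge4\rho$, more than half of the vertices of $T$ prefer $T'$ to $T$.

Let $T$ be a candidate with $w=|T\triangle T^*|\ge4\rho$, and put $g=\mathbf 1_{T^*}-\mathbf 1_T$. Then $\|g\|^2=w$ and $\langle\mathbf 1_S,g\rangle\ge w/2-\rho\ge w/4$. By (2), all but $16C_0\varepsilon k^2/w\le k/200$ vertices of $R$ prefer $T^*$ to $T$. There are thus at least $0.595k$ such honest vertices. They form a strict majority of every $k$-set that contains at least $0.95k$ honest vertices.

It follows that $T^*$ survives, and that every survivor $T$ satisfies
$$|T\triangle S|\le5\rho\qquad\text{or}\qquad|T\cap S|<0.95k.\tag{3}$$

**Step 3: a greedy scan.** Scan the survivors in any order. Keep a set if at least $k/4$ of its supporters support no previously kept set, and return the kept sets. There are at most $n/(k/4)=4/\alpha$ of them.

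We have $\langle\mathbf 1_S,\mathbf 1_{T^*}\rangle\ge0.99k$. Apply (2) with $g=\mathbf 1_{T^*}$ and $s=k/100$. All but $10^4C_0\varepsilon k\le k/10$ vertices of $R$ support $T^*$, so $T^*$ has at least $k/2$ honest supporters. Whether or not $T^*$ is kept, at least $k/4$ honest vertices therefore support a kept set. Some kept set $T$ then has at least $\alpha k/16$ honest supporters. Lemma 11 and (3) give $|T\triangle S|\le5\rho=O(\varepsilon k)$.

Finally, by (3), each kept set either is within distance $5\rho$ of $S$ and contains at least a $79/80$ fraction of it, or contains less than a $19/20$ fraction. Given $O(\log\frac2{\alpha\delta})$ random honest vertices, choose the kept set that contains the most of them. By Hoeffding's inequality and a union bound, it is of the first kind with probability at least $1-\delta$. ∎

**Remark 12 (Undirected graphs).** Suppose the graph is simple and undirected, with independent edges of probability $a/n$ inside $S$ and $b/n$ across the cut. Orient every edge uniformly at random. The honest rows then follow Definition 1 with parameters $a/(2-a/n)$ and $b/2$, conditioned on $S$ containing no loop and no directed 2-cycle. That event has probability at least $e^{-O(d+d^2)}$. For fixed $a,b,\alpha$ and large $n$, Theorem 2 therefore holds for undirected graphs too, with a randomized algorithm.

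### A.2 Proof of Theorem 6

First set to zero every row whose sum exceeds $3d$. At most $3dn/D$ columns now have sum above $D$. Set to zero every row with a one in such a column. The resulting matrix $A'$ has all row and column sums at most $D$.

Apply Theorem 4 to $A'$. Output $A'^\top m/r$ for every listed $m$ and every multiple $r$ of $k/d$ in $[k/2,2k]$.

Let $\mu$ be regular with witness $R$. By (R1), the cleanup affects at most $3\alpha d\cdot3dn/D\le k/10$ rows of $R$. The unaffected rows form a set $R'$ with $|R'|\ge k/2$. This set is $(\kappa,D)$-flat in $A'$, because it carries at most $3dk\le\kappa n$ ones and (R3) passes to principal submatrices.

By (R2), $\|A'^\top\mathbf 1_{R'}-|R'|\mu\|^2\le C_0dk\le\kappa n$. Some listed $m$ therefore satisfies
$$\|A'^\top m-|R'|\mu\|\le(\sqrt6+1)\sqrt{\kappa n}\le4\sqrt{\kappa n}.$$
Let $r$ be the least multiple of $k/d$ with $r\ge|R'|$. Since $\|\mu\|\le d/\sqrt n$,
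$$\|A'^\top m/r-\mu\|\le\frac{8\sqrt{\kappa n}}k+\frac2d\|\mu\|\le\frac{10\sqrt{\kappa n}}k .$$
Squaring and using $\kappa\le2C_0\sqrt\alpha\,d$ gives the claim. ∎

### A.3 Random rows are regular: proof of Lemma 10

The next lemma allows the rows to have different means, which we need in Appendix C.

**Lemma 13.** *Assume (1). Let $G$ be a $k\times n$ matrix of independent Bernoulli entries with mean $P$. Suppose $P$ has row sums at most $d$, column sums at most $\alpha d$, and rows of norm at most $1$. Put $N=G-P$. With probability $1-O(e^{-\Omega(k)})$, there are a set $R$ of at least $0.6k$ rows and a set $H$ of at most $n/d$ columns such that:*

1. *$G_R$ satisfies (R1) and vanishes on the columns in $H$;*
2. *if $\widetilde N$ is $N$ with the columns in $H$ set to zero, then*
$$\widetilde N_R\widetilde N_R^\top\preceq\mathrm{Diag}(\deg)+C_1\sqrt\alpha\,d\,I,$$
*where $\deg$ lists the row sums of $G_R$ and $C_1$ is a universal constant.*

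*Proof.* Put $t=\alpha d$. By (1), $\alpha\ge d^{-2/3}$ and $t\ge d^{1/3}$. For $d_0$ large, this gives $e^{-t/2}\le\alpha/80$.

*Degrees.* Let $s_j$ be the sum of column $j$ of $G$, and let $H=\{j:s_j>3t\}$. From $\mathbb E e^{s_j}\le e^{(e-1)t}$ we get $\Pr[j\in H]\le e^{-t}$ and
$$\mathbb E\exp\big(s_j\mathbb 1\{j\in H\}/4\big)\le1+e^{(e-1)t-9t/4}\le1+e^{-t/2}.$$
The columns are independent, so
$$\Pr\Big[\sum_{j\in H}s_j>k/10\Big]\le\exp\big(ne^{-t/2}-k/40\big)\le e^{-k/80}.$$
Outside this event, $|H|\le n/d$ and at most $k/10$ rows have a one in $H$. Similarly, each row has sum above $3d$ with probability at most $e^{-d}\le1/20$. By Hoeffding's inequality, at most $k/10$ rows do so, except with probability $e^{-k/200}$.

*Sign vectors.* Let $W$ be $\widetilde N\widetilde N^\top$ with its diagonal set to zero, and fix $u,v\in\{\pm1\}^k$. Write $U_j=\sum_iu_iN_{ij}$ and $V_j=\sum_iv_iN_{ij}$. Then
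$$u^\top Wv=\sum_j\xi_j\mathbb 1\{j\notin H\},\qquad\xi_j=\sum_{i\ne i'}u_iv_{i'}N_{ij}N_{i'j}=U_jV_j-\sum_iu_iv_iN_{ij}^2 .$$
The $n$ summands are independent. We have $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\le4\sum_{i<i'}P_{ij}P_{i'j}\le2t^2$. By Cauchy–Schwarz, the mean of each summand is at most $\sqrt2\,te^{-t/2}\le t\sqrt\alpha$ in absolute value.

If $j\notin H$, then $\sum_i|N_{ij}|\le4t$. This bounds $|U_j|$, $|V_j|$ and $\sum_iN_{ij}^2$ by $4t$. For $s\le4t$, Fact 16(a) gives $\Pr[|U_j|\ge s]\le2e^{-s^2/(5t)}$, and likewise for $V_j$. Hence, for all $y\ge0$,
$$\Pr\big[|\xi_j|\mathbb 1\{j\notin H\}\ge4t+y\big]\le4e^{-y/(5t)} .$$
Each centered summand thus has subexponential norm $O(t)$. By Fact 16(b), there is a universal $C$ such that
$$u^\top Wv\le Ct\sqrt{nk}=C\sqrt\alpha\,dk$$
except with probability $2e^{-3k}$. A union bound extends this to all $4^k$ pairs $(u,v)$.

*Operator norm.* By Fact 17, $W=\Lambda_1T\Lambda_2$, where $\|T\|\le2C\sqrt\alpha\,dk$ and each $\Lambda_\ell$ is diagonal with $\mathrm{tr}\,\Lambda_\ell^2=1$. For each $\ell$, at most $k/10$ indices have $(\Lambda_\ell)_{ii}^2>10/k$. Remove these indices, the rows with a one in $H$, and the rows with sum above $3d$.

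The remaining set $R$ has size at least $0.6k$ and satisfies item 1. Also $\|W_{R,R}\|\le20C\sqrt\alpha\,d$. The diagonal entries of $\widetilde N\widetilde N^\top$ satisfy $\|\widetilde N_i\|^2\le\deg(i)+\|P_i\|^2\le\deg(i)+1$. Since $\sqrt\alpha\,d\ge1$, item 2 follows. ∎

**Lemma 14.** *Put $C_2=C_1+9$ and $C_0=2C_2+8$, and assume (1). Let $\mu\in[0,d/n]^n$, and let $\tilde\mu$ be $\mu$ with at most $n/d$ coordinates set to zero. Suppose that $0.6k\le|R|\le k$, that $A_R$ satisfies (R1), and that*
$$A_R=M+\mathbf 1\tilde\mu^\top,\qquad MM^\top\preceq\mathrm{Diag}(\deg)+C_2\sqrt\alpha\,d\,I.$$
*Then $\mu$ is regular with witness $R$.*

*Proof.* We have $\|M\|^2\le(3+C_2)d$ and $\|\mathbf 1(\mu-\tilde\mu)^\top\|^2\le k\cdot\frac nd\cdot\frac{d^2}{n^2}=\alpha d$. These give (R2). For $z\in\mathbb R^R$,
$$\begin{aligned}\|A_R^\top z\|^2&\le(1+\sqrt\alpha)\|M^\top z\|^2+(1+\alpha^{-1/2})\|\mu\|^2\langle\mathbf 1,z\rangle^2\\&\le\sum_i\deg(i)z_i^2+(3+2C_2)\sqrt\alpha\,d\,\|z\|^2+\frac{2d^2}{\sqrt\alpha\,n}\langle\mathbf 1,z\rangle^2 .\end{aligned}$$
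Since $2d^2/\sqrt\alpha\le2d^{7/3}\le D$, this gives (R3). ∎

To prove Lemma 10, apply Lemma 13 with $G=A_S$ and $P=\mathbf 1\mu^\top$. The rows of $P$ have norm at most $d/\sqrt n\le1$. Then apply Lemma 14 with $M=\widetilde N_R$ and with $\tilde\mu$ vanishing on $H$. ∎

## Appendix B. Flat sets

This appendix proves Theorem 4. Note that (P1) forces all entries of $X$ into $[0,1]$.

### B.1 Low correlation implies low variance: proof of Lemma 7

Write $\Gamma=\Gamma(X)$. Put $\delta=1/(2D^2)$, $w_i=\max\{m_i,\delta\}$ and $Z_{ij}=\Gamma_{ij}/(w_iw_j)$. The matrix $Z$ is positive semidefinite. We claim that
$$\Gamma_{ij}\le X_{ij}Z_{ij}+2\delta\qquad\text{for all }i\ne j.\tag{4}$$
If $m_i,m_j\ge\delta$, then $X_{ij}Z_{ij}=\Gamma_{ij}+\Gamma_{ij}^2/(m_im_j)\ge\Gamma_{ij}$. Otherwise $\Gamma_{ij}\le X_{ij}\le\delta$. In that case $\Gamma_{ij}\ge-m_im_j$ gives $Z_{ij}\ge-1$, so $X_{ij}Z_{ij}\ge-\delta$. This proves (4).

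The entries of $K$ are nonnegative and sum to at most $D^2n$. Multiply (4) by $K_{ij}$, sum, and apply (P3):
$$\langle\Gamma,K\rangle\le\langle Z,X\circ K\rangle+n\le\kappa\sum_im_iZ_{ii}+\frac Dn\langle Z,X\rangle+n .$$
Here $m_iZ_{ii}\le m_i^2/w_i^2\le1$, and
$$\langle Z,X\rangle\le\|Z\|_F\|X\|_F\le4D^4n\|\Gamma\|_F.$$
Finally, the diagonal of $AA^\top$ contributes $\sum_i\deg(i)\Gamma_{ii}\le\kappa n$, by (P2). Adding these bounds and using $\kappa\ge1$ proves the lemma. ∎

### B.2 Single iteration

Put $\eta=1/(8D^5)$ and $\gamma=\eta^2/4$. On symmetric matrices, define the Euclidean norm
$$\|Y\|_\star^2=\frac{\|\mathrm{diag}(Y)\|^2}n+\frac{\|Y\|_F^2}{n^2}.$$
Every $Y\in\mathcal P$ has $\|Y\|_\star^2\le2$.

**Lemma 15.** *Given $X\in\mathcal P$ with diagonal $m$, one can compute in polynomial time at most three affine inequalities with the following properties.*

1. *Every $Y\in\mathcal P$ that satisfies one of them has $\|Y-X\|_\star\ge\gamma$.*
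2. *If $x\in\{0,1\}^n$ and $\|A^\top(x-m)\|^2>6\kappa n$, then $xx^\top$ satisfies one of them with slack at least $\gamma$.*

*Proof.* Write $\Gamma=\Gamma(X)$ and $y=\mathrm{diag}(Y)$.

*Case 1: $\|\Gamma\|_F>\eta n$.* Since $\Gamma\succeq0$ and $\mathrm{tr}\,\Gamma\le n/4$, we have $\|\Gamma\|\ge\|\Gamma\|_F^2/\mathrm{tr}\,\Gamma>4\eta^2n$. Compute $v$ with $\|v\|\le1$ and $v^\top\Gamma v\ge2\eta^2n$. The three inequalities are
$$v^\top(X-Y)v\ge\gamma n,\qquad\langle v,y-m\rangle\ge\gamma\sqrt n,\qquad\langle v,m-y\rangle\ge\gamma\sqrt n .$$
Item 1 follows from Cauchy–Schwarz. For item 2, write
$$v^\top\Gamma v=v^\top(X-xx^\top)v+\langle v,x-m\rangle\langle v,x+m\rangle .$$
One of the two terms is at least $\eta^2n=4\gamma n$. If it is the first, the first inequality holds with slack $3\gamma n$. If it is the second, then $|\langle v,x+m\rangle|\le2\sqrt n$ gives $|\langle v,x-m\rangle|\ge2\gamma\sqrt n$. So one of the other two inequalities holds with slack $\gamma\sqrt n$.

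*Case 2: $\|\Gamma\|_F\le\eta n$.* Consider the affine function
$$\begin{aligned}\mathrm{Err}(Y)&=\langle Y-ym^\top-my^\top+mm^\top,\,AA^\top\rangle\\&=\langle\Gamma(Y),AA^\top\rangle+\|A^\top(y-m)\|^2 .\end{aligned}$$
We use the single inequality $\mathrm{Err}(Y)\ge5\kappa n$. Item 2 holds because $\mathrm{Err}(xx^\top)=\|A^\top(x-m)\|^2$.

For item 1, let $Y\in\mathcal P$ with $\|Y-X\|_\star<\gamma$. Then $\|y-m\|<\gamma\sqrt n$, and
$$\|\Gamma(Y)\|_F\le\|\Gamma\|_F+\|Y-X\|_F+2\sqrt n\,\|y-m\|\le(\eta+3\gamma)n\le2\eta n .$$
Lemma 7 gives $\langle\Gamma(Y),AA^\top\rangle\le4\kappa n$. Since $\|A\|\le D$, we also have $\|A^\top(y-m)\|^2\le D^2\gamma^2n<n$. Thus $\mathrm{Err}(Y)<5\kappa n$. ∎

### B.3 Multiple iterations: proof of Theorem 4

The algorithm explores a tree whose nodes are convex sets, with root $\mathcal P$. For a nonempty node $\mathcal Q$, let $\Phi(\mathcal Q)=\min_{Y\in\mathcal Q}\|Y\|_\star^2$. At each node of depth at most $8/\gamma^2$, it does the following.

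1. Search for $X\in\mathcal Q$ with $\|X\|_\star^2\le\Phi(\mathcal Q)+\gamma^2/4$, by the ellipsoid method with the time limit given below. Abandon the node if no point of $\mathcal Q$ is returned.
2. Add $m=\mathrm{diag}(X)$ to the list.
3. For each inequality of Lemma 15, create a child by adding that inequality to $\mathcal Q$.

The tree has $3^{O(1/\gamma^2)}=2^{\mathrm{poly}(D)}$ nodes.

Fix a flat set with indicator $x$. Call a node *live* if $xx^\top$ satisfies all its added inequalities with slack at least $\gamma$. The root is live, and every live node contains $xx^\top$.

*Step 1 succeeds at live nodes.* Let $p=1/(2D^2)$ and $X^\circ=p(1-p)I+p^2J$. Then $\Gamma(X^\circ)=p(1-p)I$ and $X^\circ\circ K=p^2K\preceq(p/2)I$. So $X^\circ$ satisfies (P1)–(P3) with slack $1/\mathrm{poly}(D)$, and $\mathcal P$ contains a ball of radius $1/\mathrm{poly}(n,D)$ around it.

Every added inequality has Lipschitz constant $\mathrm{poly}(n,D)$. Shrinking the ball towards $xx^\top$ by a factor $1/\mathrm{poly}(n,D)$ therefore places it inside any live node. By Fact 18, the search in Step 1 succeeds there within $\mathrm{poly}(n,D)$ time, which we take as the time limit at all nodes. The bit length of the returned points depends only on $n$ and $D$.

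*Each level makes progress.* Let $\mathcal Q$ be an explored live node, and let $X_0$ be its point of minimum norm. By convexity,
$$\|Y\|_\star^2\ge\Phi(\mathcal Q)+\|Y-X_0\|_\star^2\qquad\text{for all }Y\in\mathcal Q.$$
Taking $Y=X$ gives $\|X-X_0\|_\star\le\gamma/2$. By item 1 of Lemma 15, every $Y$ in a child $\mathcal Q'$ has $\|Y-X_0\|_\star\ge\gamma/2$. Hence $\Phi(\mathcal Q')\ge\Phi(\mathcal Q)+\gamma^2/4$ whenever $\mathcal Q'$ is nonempty. Since $\Phi\le2$, every live node has depth at most $8/\gamma^2$, and so is explored.

Take a deepest live node. It has no live child. By item 2 of Lemma 15, its vector $m$ satisfies $\|A^\top(x-m)\|^2\le6\kappa n$. ∎

## Appendix C. Many regular profiles: proof of Theorem 8

Put $\beta=\alpha^{-5/2}$, $a=(2-\alpha)\beta$, $b=(1-\alpha)\beta$ and $d=a$. Then $(a-b)^2/a\ge\beta/2$. Fix $L\ge2$, and let $n$ tend to infinity along multiples of $\alpha^{-L}$.

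Give each vertex $i$ a type $\tau_i\in\{0,1\}^L$, so that the types have exactly the distribution $\mathrm{Bernoulli}(\alpha)^{\otimes L}$. The sets $S_\ell=\{i:\tau_{i\ell}=1\}$ have the required sizes and intersections. Draw the entries of $A$ independently, with
$$\mathbb EA_{ij}=\frac\beta n\prod_{\ell=1}^Lf(\tau_{i\ell},\tau_{j\ell}),\qquad f(\sigma,\tau)=1+\frac{(\sigma-\alpha)(\tau-\alpha)}{1-\alpha}\ge0 .$$
It suffices to show that, for each fixed $\ell$, the block profile $\mu$ of $S=S_\ell$ is regular with probability tending to $1$.

*The mean.* As an operator on $L^2(\mathrm{Bernoulli}(\alpha))$, the kernel $f$ fixes the constants and has second eigenvalue $\alpha$. Also $f(1,\tau)=1+\tau-\alpha$, so $\mu_j=\beta f(1,\tau_{j\ell})/n$. Write $P=\mathbb EA_S=\mathbf 1\mu^\top+F$. Then
$$F_{ij}=\frac\beta n\,f(1,\tau_{j\ell})\Big(\prod_{\ell'\ne\ell}f(\tau_{i\ell'},\tau_{j\ell'})-1\Big).$$
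The function $f(1,\cdot)$ has squared $L^2$ norm $1+\alpha-\alpha^2\le2-\alpha$. The kernel in parentheses acts on the other coordinates and has operator norm $\alpha$. Passing from a kernel to the $k\times n$ matrix of its values divided by $n$ multiplies the norm by $\sqrt{k/n}$. Therefore
$$\|F\|^2\le\beta^2\cdot\alpha\cdot(2-\alpha)\cdot\alpha^2=\sqrt\alpha\,d .$$
The matrix $P$ has row sums $\beta\le d$, column sums $k\mu_j\le\alpha d$, and rows of norm $o(1)$. So Lemma 13 applies to $G=A_S$. Let $R,H,N,\widetilde N$ be as in that lemma.

*The cross term.* Let the columns of $V\in\mathbb R^{n\times2^L}$ be the normalized indicators of the types, so that $F=FVV^\top$. The matrix $(NV)^\top NV$ has fixed dimension, and its expectation is at most $\alpha d\,I$ in the semidefinite order. Each of its entries is a sum of $k$ independent terms with variance $O(n^{-2})$, where the constant depends on $\alpha$ and $L$. By Chebyshev's inequality, $\|NV\|^2\le2\alpha d$ with probability tending to $1$.

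Let $\Pi$ be the coordinate projection onto $H$. Since $A_R\Pi=0$, we have $\widetilde N_R=N_R+P_R\Pi$. Since $|H|\le n/d$, we have $\|P_R\Pi\|\le\sqrt{\alpha d}+\|F\|$. Hence
$$\|\widetilde N_RF_R^\top\|\le\big(\sqrt{2\alpha d}+\sqrt{\alpha d}+\|F\|\big)\|F\|\le4\sqrt\alpha\,d .$$

*Conclusion.* Put $M=\widetilde N_R+F_R(I-\Pi)$ and $\tilde\mu=(I-\Pi)\mu$, so that $A_R=M+\mathbf 1\tilde\mu^\top$. Expanding $MM^\top$ and using $\widetilde N_R\Pi=0$ gives
$$MM^\top\preceq\mathrm{Diag}(\deg)+(C_1+8+1)\sqrt\alpha\,d\,I .$$
By Lemma 14, $\mu$ is regular. ∎

## Appendix D. Background

**Fact 16 (Bernstein's inequalities; Vershynin, 2018, Section 2.8).** Let $Y_1,\dots,Y_q$ be independent and centered, and let $s\ge0$.

(a) If $|Y_i|\le1$ and the variances sum to at most $v$, then $\Pr[|\sum_iY_i|\ge s]\le2\exp\big(-s^2/(2v+2s/3)\big)$.

(b) If each $Y_i$ has subexponential norm at most $\tau$, then $\Pr[|\sum_iY_i|\ge s]\le2\exp\big(-c\min\{s^2/(q\tau^2),s/\tau\}\big)$, where $c>0$ is universal.

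**Fact 17 (Grothendieck factorization; see Tropp, 2009).** Every real $k\times k$ matrix $W$ can be written as $\Lambda_1T\Lambda_2$, where $\Lambda_1,\Lambda_2$ are nonnegative diagonal matrices with $\mathrm{tr}\,\Lambda_1^2=\mathrm{tr}\,\Lambda_2^2=1$, and $\|T\|\le2\max_{u,v\in\{\pm1\}^k}u^\top Wv$.

**Fact 18 (Ellipsoid method; Grötschel, Lovász and Schrijver, 1988).** Let $\mathcal Q\subseteq[0,1]^q$ be a closed convex set, given by a separation oracle, that contains a ball of radius $r$. Let $\phi$ be a convex quadratic function with rational coefficients, and let $0<\xi<1$. One can find a point of $\mathcal Q$ whose value is at most $\min_{\mathcal Q}\phi+\xi$. The number of oracle calls and arithmetic operations, and the bit length of the point, are polynomial in $q$, $\log(1/r)$, $\log(1/\xi)$ and the encoding length of $\phi$.
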